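# Exact minimax regret for normal discrimination with unknown structured covariance and any number of variables

Claude

*Autonomous unpublished manuscript*

We consider discrimination between two normal populations whose common covariance matrix lies in a known linear space and has eigenvalues in a fixed interval. When the means are known, uniform Bayes consistency is possible if and only if $D/n\to0$, where $D$ is the largest eigenvalue of the sum of squares of an orthonormal basis of the space. Under this condition alone, with no restriction on the number of variables $p$, we find the exact asymptotic constant of the minimax excess error and a rule that attains it. We then solve the minimax regret problem of Bickel and Levina for stationary noise, with $p\geq n$ and unknown means in a Sobolev ellipsoid. For Lipschitz spectral densities the regret is asymptotically that of known white noise, constant included, which disproves their conjectured rate. For densities that are only bounded above and below, a field on a $d$-dimensional cube incurs a further term of exact order $\min\{1,(\log p)^d/n\}$.

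Keywords: Gaussian coloured noise; linear covariance model; linear discriminant analysis; minimax regret; naive Bayes

## 1. Introduction

Fisher's rule tries to learn all the dependence between the variables, and naive Bayes learns none of it. Bickel and Levina (2004) showed that the second policy can be much better when $p$ is large compared with $n$. They went on to ask how much dependence one can afford to learn. For stationary noise they proposed intermediate rules and conjectured that the rates of these rules are minimax. They also conjectured that the regularity of higher-dimensional data, such as textures, can be exploited.

Their argument controls the error of the estimated covariance matrix in operator norm. That error has since been studied for banded matrices (Bickel and Levina 2008), known patterns (Levina and Vershynin 2012) and Toeplitz matrices (Cai *et al.* 2013; Eldar *et al.* 2020). Such bounds give sufficient conditions for good classification, but not necessary ones. Minimax classification rates are known for sparse discriminant vectors (Cai and Zhang 2019) and, up to logarithms, for known white noise (Gadat *et al.* 2020). Exact errors of particular rules are known for fixed $p$ (Efron 1975) and for $p$ proportional to $n$ (Dobriban and Wager 2018).

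We treat all the linear covariance models of Anderson (1973) that contain the identity, assuming eigenvalues bounded above and below. In Section 2 the means are known, so that only the cost of the dependence is measured. We determine this cost, with its constant, throughout the range in which Bayes consistency is possible at all. The range includes models whose covariance matrix cannot be estimated consistently in operator norm. Section 3 gives examples. In Section 4 the means are unknown and we settle the conjecture of Bickel and Levina, for random fields as well as time series. Section 5 is a discussion, and the lemmas are proved in Section 6.

The lower bounds of Section 2 use a probability density taken from the proof of the matrix Spencer conjecture by Akbas and Sra (2026). We combine it with a van Trees inequality for arbitrary classifiers, which allows for what the new observation itself reveals about the covariance matrix.

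## 2. Model and main results

A new observation $X$ comes with equal probabilities from $N_p(\mu_0,\Sigma)$ or $N_p(\mu_1,\Sigma)$, and we have $n\geq2$ training observations from each. For $\theta=(\mu_0,\mu_1,\Sigma)$ put

$$\Delta=\mu_1-\mu_0,\quad \Omega=\Sigma^{-1},\quad t=(\Delta^{\mathrm T}\Omega\Delta)^{1/2},\quad v=\Sigma^{-1/2}\Delta/t,\quad P=I-vv^{\mathrm T},$$

and $\mu_\cdot=(\mu_0+\mu_1)/2$. A rule $\delta$ is any $\{0,1\}$-valued function of $X$ and the training data. Let $W(\delta,\theta)$ be its unconditional probability of misclassification. Its excess over the Bayes risk is

$$e(\delta,\theta)=W(\delta,\theta)-\overline\Phi(t/2).$$

Here $\overline\Phi$ is the standard normal tail. We write $\varphi$ for the normal density and $\kappa(t)=t\varphi(t/2)/4$.

Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}A^{\mathrm T}B$, with norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm. Let $\mathcal L$ be a linear space of symmetric $p\times p$ matrices that contains $I$ and has dimension at least 2. Let $\Pi$ be the orthogonal projection on $\mathcal L$. Fix $0<k_1<k_2$ and put

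$$\mathcal S=\{\Sigma\in\mathcal L:k_1I\leq\Sigma\leq k_2I\}.$$

In this section $C$ denotes constants depending only on $k_1$ and $k_2$.

If $\{A_k\}$ and $\{\tilde A_k\}$ are orthonormal bases of $\mathcal L$ and of $\mathcal L_\Sigma=\Sigma^{-1/2}\mathcal L\Sigma^{-1/2}$, define

$$D=D(\mathcal L)=\Big\|\sum_kA_k^2\Big\|,\qquad q(\theta)=2\sum_k|P\tilde A_kv|^2. \tag{2.1}$$

Neither depends on the choice of basis. Until Section 4, rules may use the true means, and

$$R_n(\mathcal L)=\inf_\delta\ \sup\{e(\delta,\theta):\mu_0\neq\mu_1,\ \Sigma\in\mathcal S\}.$$

Let $q^*$ be the supremum of $q(\theta)$ over the same set.

**Theorem 1.** *Let $n\to\infty$, and let $p$ and $\mathcal L$ vary in any way such that $D/n\to0$. The following hold, uniformly in $\mu_0\ne\mu_1$ and $\Sigma\in\mathcal S$.*

(a) *The rule $\delta_{\mathrm E}$ defined by (2.4) below satisfies*
$$e(\delta_{\mathrm E},\theta)\leq\frac{\kappa(t)q(\theta)}{2n}+o\Big(\frac Dn\Big).$$

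(b) *Let $\varepsilon_n\to0$ and $n\varepsilon_n^2/(1+D)\to\infty$. Let $\theta'$ range over the points with the same means as $\theta$ and with $\Sigma'\in\mathcal L$, $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\leq\varepsilon_n$. Then*
$$\inf_\delta\sup_{\theta'}e(\delta,\theta')\geq\frac{\kappa(t)q(\theta)}{2n}-o\Big(\frac Dn\Big).$$

(c) *We have $D/5\leq q^*\leq CD$ and*
$$R_n(\mathcal L)=(1+o(1))\frac{q^*}{4\sqrt{2\pi\mathrm e}\;n}.$$

The hypothesis of Theorem 1 is exactly the condition for consistency.

**Theorem 2.** *For all $n$, $p$ and $\mathcal L$,*
$$C^{-1}\min(1,D/n)\leq R_n(\mathcal L)\leq C\min(1,D/n).$$
*In particular, $R_n(\mathcal L)\to0$ if and only if $D/n\to0$.*

The proofs rest on four lemmas. The first two give the upper bounds.

**Lemma 1.** *Let $\hat w$ be a function of the training data, $\delta=\mathbf 1\{\hat w^{\mathrm T}(X-\mu_\cdot)>0\}$ and $y=\Sigma^{1/2}(\hat w-\Omega\Delta)/t$. Then $e(\delta,\theta)\leq C\,\mathrm E|y|^2$. If $y=\xi+\rho$ and $0<\tau\leq1/4$, then*
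$$e(\delta,\theta)\leq(\kappa(t)+C\tau)\mathrm E|P\xi|^2+C\tau^{-2}\mathrm E|\xi|^4+C\tau^{-1}\mathrm E|\rho|^2.$$
*If $\hat w$ is independent of the grand mean of the training data, replacing $\mu_\cdot$ by that mean adds at most $C/n$. Here $C$ is absolute.*

For a random matrix $F$ put $|||F|||^2=\sup_{|x|=1}\mathrm E|Fx|^2$. If $x$ is random and independent of $F$, then $\mathrm E|Fx|^2\leq|||F|||^2\,\mathrm E|x|^2$. If $F$ takes values in $\mathcal L$, then

$$\mathrm E\langle B,F\rangle^2\leq a\|B\|_F^2\ \text{ for all }B\in\mathcal L\quad\Longrightarrow\quad|||F|||^2\leq aD. \tag{2.2}$$

To see this, take $B=\sum_k(A_kx)_jA_k$, for which $\langle B,F\rangle=(Fx)_j$, and sum over $j$. If $S$ is the average of the outer products of $N$ independent $N_p(0,\Sigma)$ vectors, then for symmetric $B$,

$$\mathrm E\langle B,S-\Sigma\rangle^2=2N^{-1}\operatorname{tr}(B\Sigma B\Sigma). \tag{2.3}$$

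Fix a smooth function $\psi:\mathbb R\to[1/(2k_2),2/k_1]$ that equals $1/x$ on $[k_1,k_2]$ and is constant outside a bounded set. We apply it to symmetric matrices through their eigenvalues.

**Lemma 2.** *If $k_1I\leq\Sigma\leq k_2I$, whether or not $\Sigma\in\mathcal L$, then*
$$|||\psi(\Pi S)-\Omega|||^2\leq C\big(D/N+\|\Pi\Sigma-\Sigma\|^2\big).$$

For the lower bounds, let $\mathcal M$ be any non-zero linear space of symmetric matrices. We say that a $C^1$ probability density $\pi$ on a translate of $\mathcal M$ has *information at most $\Lambda$* if $\int(\partial_B\pi)^2/\pi\leq\Lambda\|B\|_F^2$ for all $B\in\mathcal M$.

**Lemma 3.** *There is a $C^1$ density on $\mathcal M$ that vanishes outside $\{\|A\|<1\}$ and has information at most $24D(\mathcal M)+32$.*

This lemma is due in substance to Akbas and Sra (2026); see also Bansal and Kook (2026) and, for a formulation through Fisher information, Ercan (2026). We derive the version we need in Section 6.

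**Lemma 4.** *Let $v$ be a unit vector, $t>0$ and $0<\varepsilon\leq1/2$. Put $D'=D(\mathcal M)$ and $a=\sum_k|PA_kv|^2$, where $\{A_k\}$ is an orthonormal basis of $\mathcal M$. Let $\Sigma$ have a prior $\pi$ on $I+\mathcal M$ that is supported in $\{\|\Sigma-I\|\leq\varepsilon\}$ and has information at most $\Lambda$. If $\mu_1=-\mu_0=tv/2$, then every rule satisfies*
$$\int e(\delta,\theta)\,\mathrm d\pi\geq\frac{(\kappa(t)-C\varepsilon)_+\,(a-C\varepsilon D')_+}{\big\{(1+C\varepsilon)\sqrt n+C\sqrt{\Lambda+(1+D')/\varepsilon}\big\}^2},$$
*with $C$ absolute. If instead $\mu_1=-\mu_0=(v^{\mathrm T}\Omega v)^{-1/2}tv/2$, so that the Mahalanobis distance is always $t$, the bound holds with $(1+t^2)n$ in place of $n$.*

**Proof of Theorem 1.** Put $KB=\Omega B\Omega$, and let $J$ be the restriction of $\Pi K$ to $\mathcal L$. Its eigenvalues lie in $[k_2^{-2},k_1^{-2}]$. We may take $\tilde A_k=\Sigma^{-1/2}(J^{-1/2}A_k)\Sigma^{-1/2}$. On $\mathcal L$, the map $B\mapsto MBx$ has Hilbert–Schmidt norm at most $\|M\||x|\sqrt D$. Hence $D(\mathcal L_\Sigma)\leq CD$ and $q(\theta)\leq CD$.

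We first prove (a). Centre the training observations at their means. Split them into groups of sizes $N_0$, $N_0$ and $N_1=2n-2N_0$, where
$$N_0=\lceil\eta n\rceil,\qquad \eta=\{(1+D)/n\}^{1/3}\to0.$$
Let $S_1,S_2,S_3$ be the averages of outer products in the three groups, and put $\Omega_i=\psi(\Pi S_i)$ for $i=1,2$. Define $K_2,J_2$ like $K,J$, with $\Omega_2$ in place of $\Omega$. Set

$$\hat\Sigma=J_2^{-1}\Pi K_2S_3,\quad w_1=\Omega_1\Delta,\quad \hat w=w_1+\Omega_2(\Delta-\hat\Sigma w_1),\quad \delta_{\mathrm E}=\mathbf 1\{\hat w^{\mathrm T}(X-\mu_\cdot)>0\}. \tag{2.4}$$

Thus $\hat\Sigma$ is a weighted least squares estimate in the manner of Anderson (1973). It need not be positive definite, and we never invert it.

Let $F=\hat\Sigma-\Sigma=J_2^{-1}\Pi K_2(S_3-\Sigma)$ and $F^\circ=J^{-1}\Pi K(S_3-\Sigma)$. By (2.2) and (2.3), both $|||F|||^2$ and $|||F^\circ|||^2$ are at most $CD/N_1$. For $B\in\mathcal L$ and the non-random matrix $B'=J^{-1}B$,
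$$\langle B,F-F^\circ\rangle=\big\langle(\mathrm{Id}-K_2J_2^{-1}\Pi)(K_2-K)B',\ S_3-\Sigma\big\rangle.$$
Lemma 2, applied to each column of $B'$, gives
$$\mathrm E\|(K_2-K)B'\|_F^2\leq C\,\mathrm E\|(\Omega_2-\Omega)B'\|_F^2\leq C\|B\|_F^2D/N_0.$$
So (2.3) and (2.2) yield $|||F-F^\circ|||^2\leq CD^2/(N_0N_1)$.

With $w=\Omega\Delta$ we have the identity
$$\hat w-w=-\Omega F^\circ w+\big[(\Omega-\Omega_2)\Sigma(w_1-w)-\Omega_2F(w_1-w)-\Omega_2(F-F^\circ)w+(\Omega-\Omega_2)F^\circ w\big].$$
The three groups are independent and $\|\Omega_2\|\leq C$. Therefore each term in the bracket has second moment at most $Ct^2(D/N_0)^2\leq Ct^2\eta D/n$. In Lemma 1 we can thus take
$$\xi=-\Sigma^{-1/2}F^\circ\Sigma^{-1/2}v,\qquad \mathrm E|\rho|^2\leq C\eta D/n.$$

The matrix $\Sigma^{-1/2}F^\circ\Sigma^{-1/2}$ is the projection of $\Sigma^{-1/2}S_3\Sigma^{-1/2}-I$ on $\mathcal L_\Sigma$. By (2.3) its coordinates in the basis $\{\tilde A_k\}$ are uncorrelated with variance $2/N_1$. Hence $\mathrm E|P\xi|^2=q(\theta)/N_1$. The components of $\xi$ are quadratic polynomials in Gaussian variables, so $\mathrm E|\xi|^4\leq C(\mathrm E|\xi|^2)^2\leq C\eta^3D/n$. Lemma 1 with $\tau=\sqrt\eta$ now gives (a), with remainder $C\sqrt\eta\,D/n$.

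For (b), transform all observations by $x\mapsto\Sigma^{-1/2}(x-\mu_\cdot)$. Apply Lemma 4 with $\mathcal M=\mathcal L_\Sigma$ and the law of $I+\varepsilon_nA$, where $A$ has the density of Lemma 3. Then $a=q(\theta)/2$, $D'\leq CD$ and $\Lambda\leq C(1+D)/\varepsilon_n^2=o(n)$. This proves (b).

For (c), Lemma 5 in Section 6 gives $q^*\geq D/5$. The maximum of $\kappa$ is $\kappa(2)=\varphi(1)/2$, so (a) gives the upper bound.

For the lower bound, write $q=2\operatorname{tr}(UJ^{-1}U^*)$ with $UB=P\Sigma^{-1/2}B\Sigma^{-1/2}v$. Keep $v$ fixed and move $\Sigma$ within $\mathcal S$ by $h$ in operator norm. Then $U$ moves by at most $Ch\sqrt D$ in Hilbert–Schmidt norm, and $J^{-1}$ by at most $Ch$ in operator norm. So $q$ changes by at most $ChD$.

Take a pair $(\Sigma,v)$ attaining $q^*$. Replace $\Sigma$ by $(1-C\varepsilon_n)\Sigma+C\varepsilon_n\frac{k_1+k_2}2I$, with $C$ so large that the neighbourhood in (b) lies in $\mathcal S$. Then apply (b) with $t=2$. □

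**Proof of Theorem 2.** The upper bound follows from Lemmas 1 and 2 with $\hat w=\psi(\Pi S)\Delta$.

For the lower bound, rescale so that $k_1+k_2=2$. Apply Lemma 4 with $\mathcal M=\mathcal L$, $t=2$, the vector $v$ of Lemma 5, and the law of $I+\varepsilon A$ from Lemma 3. Since $a\geq D/10$, a small fixed $\varepsilon$ gives $R_n(\mathcal L)\geq C^{-1}D/(n+D)$. □

## 3. Examples and connections to stationarity

*Example 1.* If $\mathcal L$ contains all symmetric matrices, then $D=(p+1)/2$ and $q\equiv p-1$. Thus $q(\theta)$ takes the place of the factor $p-1$ in the classical expansion for Fisher's rule.

If the covariances vanish off the edges of a known graph with maximal degree $g$, then $D=1+g/2$. For diagonal matrices $D=1$. In that model naive Bayes with truncated variances has excess error $O(1/n)$ however large $p$ is, although consistency in operator norm needs $(\log p)/n\to0$. A star has only $2p-1$ parameters, but the same $D$ as the unrestricted model. So the number of parameters does not determine the cost.

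*Example 2.* Index the variables by the cube $\{1,\ldots,m\}^d$, so that $p=m^d$. Let $\mathcal L$ consist of the symmetric matrices with entries $\sigma(y-z)$. Let $M_h$ have entries $\mathbf 1\{y-z=h\}$. These matrices are orthogonal, and
$$\|M_h\|_F^2=N(h)=\prod_i(m-|h_i|).$$
Their span contains $\mathcal L$. With $H_m=1+\frac12+\cdots+\frac1m$, it follows that
$$\sum_k|A_kx|^2\leq\sum_h\frac{|M_hx|^2}{N(h)}=\sum_zx_z^2\sum_y\frac1{N(y-z)}\leq H_m^d|x|^2.$$

If $\Sigma=I$ and $v$ is the coordinate vector of a corner, then $q=\sum_{h\geq0,\,h\neq0}1/N(h)=H_m^d-1$. Since $q\leq2D$ at $\Sigma=I$,

$$\tfrac12(H_m^d-1)\leq D(\mathcal L)\leq H_m^d. \tag{3.1}$$

Stationarity therefore reduces the effective number of variables from $p$ to the order of $(\log p)^d$. For the subspace $\mathcal L_n$ that keeps only the lags with $\max_i|h_i|\leq n$, the same calculation gives

$$D(\mathcal L_n)\leq(2H_{n+1})^d\qquad\text{for all }m. \tag{3.2}$$

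## 4. Minimax regret in the Gaussian coloured noise model

The means are now unknown. Number the sites of the cube $1,\ldots,p$ in any order that starts at a corner. For $d=1$ we also allow $p=\infty$, with the natural order. Let $\Sigma_f$ be the matrix of Example 2 with
$$\sigma(h)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\mathrm e^{\mathrm ih\cdot\nu}f(\nu)\,\mathrm d\nu,$$
where $f$ is an even spectral density. For fixed positive $\beta,b,c$ define
$$\Gamma_0=\Big\{\theta:\ \Sigma=\Sigma_f,\ k_1\leq f\leq k_2,\ \ t\geq c,\ \ \sum_jj^{2\beta}\mu_{ij}^2\leq b^2\ (i=0,1)\Big\}.$$
Let $\Gamma_1$ be the subset on which $f$ is Lipschitz on the torus with a fixed constant. Following Bickel and Levina, the minimax regret over a set $\Gamma$ is
$$R(\Gamma)=\inf_\delta\sup_\Gamma W(\delta,\theta)-\overline\Phi(c/2).$$

Put $\alpha=2\beta/(2\beta+1)$ and $Q=4b^2/k_1-c^2$. We assume $Q>0$; the parameter set is empty if $Q<0$. Constants may now depend on $d$ and on all the fixed quantities just introduced.

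**Theorem 3.** *Let $n\to\infty$ with $p\geq n$.*

(a) *Let $\Gamma\subseteq\Gamma_1$ contain all points of $\Gamma_1$ with $f\equiv k_1$. Then*
$$R(\Gamma)=(1+o(1))\,\frac{\varphi(c/2)}{4c}\,\{(2\beta+1)Q\}^{1-\alpha}\Big(\frac{2\beta}{\beta+1}\Big)^{\alpha}n^{-\alpha}. \tag{4.1}$$

(b) *For finite $p$,*
$$R(\Gamma_0)\asymp\min\Big\{1,\ n^{-\alpha}+\frac{(\log p)^d}n\Big\}.$$
*In particular, $R(\Gamma_0)\to0$ if and only if $(\log p)^d/n\to0$. If $(\log p)^d=o(n^{1-\alpha})$, then (4.1) also holds for $\Gamma_0$.*

*Remark.* Bickel and Levina take $d=1$ and bound the $r$th derivative of $f$. Their conjecture (4.9) is that the minimax regret is $n^{-\min\{\alpha,\,2r/(2r+1)\}}$, up to a logarithmic factor. For each $r\geq1$ their class, with weights $a_j=j^{2\beta}$, is covered by (a). Hence the conjecture fails whenever $\beta>r$. For $\beta\leq r$ its exponent is correct and there is no logarithm. Neither the rate nor the constant depends on $r$ or $k_2$.

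**Proof of Theorem 3.** Put
$$L=\Big\{\frac{Q(\beta+1)(2\beta+1)n}{2\beta}\Big\}^{1-\alpha},\qquad r_n=\frac{2\beta L}{(\beta+1)n}.$$
The leading term of (4.1) is $\varphi(c/2)r_n/(4c)$.

*Upper bounds.* Let $S$ be the pooled covariance matrix and $\hat\Omega=\psi(\Pi S)$. Put $\eta_n=|||\hat\Omega-\Omega|||^2$.

For $\Gamma_0$ we project on the space $\mathcal L$ of Example 2. Lemma 2 and (3.1) give $\eta_n\leq C(\log p)^d/n$.

For $\Gamma_1$ we project on $\mathcal L_n$. Then $\Pi\Sigma_f=\Sigma_{f_n}$, where $f_n$ is the cubical partial sum of order $n$ of the Fourier series of $f$. Jackson's theorem and the Lebesgue constant give $\|f-f_n\|_\infty\leq C(\log n)^d/n$. So Lemma 2 and (3.2) give $\eta_n\leq C(\log n)^d/n$. If $p=\infty$, the ergodic theorem recovers $\Sigma$ from the difference of two observations in one class, and we take $\hat\Omega=\Omega$.

Now orthonormalize the coordinate vectors, in their given order, for the inner product $x^{\mathrm T}\Omega y$. Let $\zeta_j$ be the coordinates of $\Delta$ in this basis. The difference $\bar\Delta$ of the sample means has independent $N(\zeta_j,2/n)$ coordinates.

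The sum $\sum_{j>k}\zeta_j^2$ is the squared $\Omega$-distance from $\Delta$ to the span of the first $k$ coordinate vectors. It is therefore at most $k_1^{-1}\sum_{j>k}\Delta_j^2$, for every $k\geq0$. Summation by parts gives $\sum j^{2\beta}\zeta_j^2\leq4b^2/k_1$. Since $\sum\zeta_j^2=t^2\geq c^2$,
$$\sum_j(j^{2\beta}-1)\zeta_j^2\leq Q.$$

Let $\Delta^\circ$ be obtained from $\bar\Delta$ by multiplying its coordinates by the weights of Pinsker (1980),
$$\lambda_j=\big(1-L^{-\beta}\sqrt{j^{2\beta}-1}\big)_+.$$
Adding squared bias and variance, we get

$$\mathrm E|\Sigma^{-1/2}(\Delta^\circ-\Delta)|^2\leq QL^{-2\beta}+(1+o(1))\frac{2L}n\int_0^1(1-u^\beta)^2\mathrm du=(1+o(1))r_n. \tag{4.2}$$

The vector $\Delta^\circ$ depends on the unknown $\Omega$. Let $U_k$ consist of the first $k$ columns of $I$, and put $G_k(\Omega)=U_k(U_k^{\mathrm T}\Omega U_k)^{-1}U_k^{\mathrm T}\Omega$. Then
$$\Delta^\circ=\sum_k(\lambda_k-\lambda_{k+1})G_k(\Omega)\bar\Delta.$$
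This is a convex combination, and for large $n$ it involves only $k\leq n$. Define $\hat\Delta$ by the same formula with $\hat\Omega$. We have
$$G_k(\hat\Omega)-G_k(\Omega)=U_k(U_k^{\mathrm T}\hat\Omega U_k)^{-1}U_k^{\mathrm T}(\hat\Omega-\Omega)\{I-G_k(\Omega)\}.$$
Apply this separately to $\Delta$ and to $\bar\Delta-\Delta$, which is independent of $\hat\Omega$. For $k\leq n$,
$$\mathrm E|\{G_k(\hat\Omega)-G_k(\Omega)\}\bar\Delta|^2\leq C\eta_n+\frac Cn\mathrm E\|(\hat\Omega-\Omega)U_k\|_F^2\leq C\eta_n.$$
Hence $\mathrm E|\hat\Delta-\Delta^\circ|^2\leq C\eta_n$.

Our rule uses $\hat w=\hat\Omega\hat\Delta$ and is centred at the grand mean. In Lemma 1 take
$$\xi=\Sigma^{-1/2}(\Delta^\circ-\Delta)/t,\qquad\rho=\Sigma^{1/2}\{\hat\Omega(\hat\Delta-\Delta^\circ)+(\hat\Omega-\Omega)\Delta^\circ\}/t.$$
Then $\xi$ is Gaussian and $\mathrm E|\rho|^2\leq C\eta_n$. The function $\kappa(t)/t^2=\varphi(t/2)/(4t)$ is decreasing, so (4.2) gives
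$$W(\delta,\theta)-\overline\Phi(c/2)\leq e(\delta,\theta)\leq\Big\{\frac{\varphi(c/2)}{4c}+C\tau+o(1)\Big\}r_n+C\Big(\frac{r_n^2}{\tau^2}+\frac{\eta_n}\tau+\frac1n\Big).$$
Taking $\tau=1/4$ gives the upper rate in (b). If $\eta_n=o(n^{-\alpha})$, letting $\tau\to0$ slowly gives the upper bound in (4.1).

*Lower bound in (4.1).* Take $f\equiv k_1$, and rescale so that the populations are $N(\pm\zeta/2,I)$. Write $\zeta=(\zeta_1,\zeta')$ and set $\zeta_1=(c^2-|\zeta'|^2)^{1/2}$. Then $t=c$, and the regret at $\zeta$ equals $e(\delta,\theta)$.

We use the van Trees approach to Pinsker's bound (Belitser and Levit 1995). Fix a small $\varepsilon>0$. Let the $V_j$ be independent, with a common compactly supported $C^1$ density, second moment 1 and Fisher information at most $1+\varepsilon$. For $\varepsilon L<j<L$ put
$$\zeta_j=s_jV_j,\qquad s_j^2=(1-\varepsilon)\frac2n\{(L/j)^\beta-1\},$$
and let the other coordinates of $\zeta'$ vanish. Then $|\zeta'|^2=O(n^{-\alpha})$ surely.

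The sum $\sum_{j>1}j^{2\beta}\zeta_j^2$ has mean at most $(1-\varepsilon+o(1))Q$ and variance $O(1/L)$. It is therefore at most $Q$ with probability tending to 1, and then $\theta\in\Gamma$.

The sample information for $\zeta_j$ is $(n/2)(1+\zeta_j^2/\zeta_1^2)$. By the van Trees inequality (Gill and Levit 1995), the Bayes risk for $\zeta_j$ is at least the reciprocal of the expected sample information plus the prior information. So for large $n$ every estimator satisfies

$$\mathrm E|\hat\zeta'-\zeta'|^2\geq(1-C\varepsilon)\frac2n\sum_{\varepsilon L<j<L}\{1-(j/L)^\beta\}\geq(1-C\varepsilon)r_n. \tag{4.3}$$

It remains to turn an arbitrary rule into an estimator. Relative to the standard Gaussian law of $(Y,Z)$, where $Y$ is the first coordinate, half the absolute difference of the two class densities is
$$\mathrm e^{-c^2/8}\,|\sinh\{\zeta_1(Y-g)/2\}|,\qquad g=-Z^{\mathrm T}\zeta'/\zeta_1.$$
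The excess error is the integral of this function over the set where $\delta\neq\mathbf 1\{Y>g\}$.

For fixed $Z$ and training data, define $\hat g$ from $\delta$ by Lemma 6 with $\tau=\varepsilon$. Since $\mathrm E[(\hat g-g)^2;|g|>\varepsilon]\leq4\varepsilon^{-2}\mathrm Eg^4=O(n^{-2\alpha})$, that lemma gives
$$e(\delta,\theta)\geq\tfrac14\zeta_1\mathrm e^{-c^2/8}\varphi(\varepsilon)\,\mathrm E(\hat g-g)^2-O(n^{-2\alpha}).$$
Put $\hat\zeta_j=-c\,\mathrm E_Z(\hat gZ_j)$. Bessel's inequality gives $\mathrm E_Z(\hat g-g)^2\geq c^{-2}|\hat\zeta'-c\zeta'/\zeta_1|^2$, and $|c\zeta'/\zeta_1-\zeta'|=O(n^{-3\alpha/2})$. Therefore
$$e(\delta,\theta)\geq(1-C\varepsilon)\frac{\varphi(c/2)}{4c}\mathrm E_\theta|\hat\zeta'-\zeta'|^2-o(n^{-\alpha}).$$

Project $\hat\zeta'$ on a ball of radius $O(n^{-\alpha/2})$ containing the support of $\zeta'$. This can only reduce the loss. The event $\theta\notin\Gamma$ then contributes $o(n^{-\alpha})$ to (4.3). Averaging over $\theta\in\Gamma$ and letting $\varepsilon\to0$ completes the proof of (4.1).

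*Lower bound in (b).* The term $n^{-\alpha}$ comes from (a). Choose $k_0\in(k_1,k_2)$ with $c^2k_0<4b^2$, and rescale the data by $k_0^{-1/2}$. Apply the second form of Lemma 4 with $t=c$, $v$ the first coordinate vector, and the prior of Lemma 7.

For small fixed $\varepsilon$, all the resulting points lie in $\Gamma_0$ and have Mahalanobis distance $c$. Both $a$ and $D'$ are of order $(\log p)^d$, and $\Lambda\leq C(\log p)^d$. Hence
$$R(\Gamma_0)\geq C^{-1}\frac{(\log p)^d}{n+(\log p)^d}.\qquad\Box$$

## 5. Discussion

A classifier needs the inverse covariance matrix to act correctly on one vector. The natural error is therefore $\|\mathrm EF^2\|$ rather than $\mathrm E\|F\|^2$, and this is why $p$ does not appear in Theorems 1 and 2.

The conjectured exponent $2r/(2r+1)$ is that of estimating a spectral density from $n$ scalar observations. But each training vector contains many pairs at every short lag, so short lags are cheap. The real obstacle in Theorem 3(b) comes from lags that nearly span the window. There are about $(\log p)^d$ dyadic scales of them, and each costs order $1/n$. For square textures with spectral density merely bounded above and below, the threshold for consistency is thus $(\log p)^2$.

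Our results assume that $\mathcal L$ is known and that the condition number is bounded. When $D/n$ stays away from zero we have found only the order of the minimax excess error. Linear restrictions on $\Sigma^{-1}$ are not covered by Lemma 2.

## 6. Proofs of lemmas

**Proof of Lemma 1.** Let $\vartheta$ be the angle between $v$ and $v+y$, taken to be $\pi/2$ if $v+y=0$. Given the training data, the error is $\overline\Phi(\frac12t\cos\vartheta)$. If $\cos\vartheta\geq1/2$, its excess is at most
$$\tfrac12t\varphi(\tfrac12t\cos\vartheta)(1-\cos\vartheta)\leq\{2\kappa(t)+C(1-\cos\vartheta)\}(1-\cos\vartheta),$$
uniformly in $t$. For every $\vartheta$ the excess is therefore at most $C(1-\cos\vartheta)\leq C|y|^2$.

If $|y|\leq\tau$, then $1-\cos\vartheta\leq\frac12|Py|^2/(1-\tau)^2$, and the excess is at most $(\kappa(t)+C\tau)|Py|^2$. The second bound now follows from
$$|Py|^2\leq(1+\tau)|P\xi|^2+(1+\tau^{-1})|\rho|^2,\qquad|y|^2\mathbf 1\{|y|>\tau\}\leq16\tau^{-2}|\xi|^4+4|\rho|^2.$$

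Centring at the grand mean changes $\overline\Phi(x)$ into $\frac12\{\overline\Phi(x+z)+\overline\Phi(x-z)\}\leq\overline\Phi(x)+Cz^2$, where $z\sim N(0,1/(2n))$. □

**Proof of Lemma 2.** Write $\psi(x)=\text{const}+\int\hat\psi(s)\mathrm e^{\mathrm isx}\mathrm ds$, where $\int|s\hat\psi(s)|\,\mathrm ds<\infty$. By Duhamel's formula,
$$\psi(\Pi S)-\psi(\Sigma)=\mathrm i\int\hat\psi(s)\int_0^s\mathrm e^{\mathrm i(s-r)\Pi S}(\Pi S-\Sigma)\,\mathrm e^{\mathrm ir\Sigma}\,\mathrm dr\,\mathrm ds.$$
Both exponentials are unitary, and the one on the right is not random. Minkowski's inequality gives $|||\psi(\Pi S)-\Omega|||\leq C\,|||\Pi S-\Sigma|||$. Now apply (2.2) and (2.3) to $\Pi(S-\Sigma)$. □

**Proof of Lemma 3.** We use the following matrix-weighted Poincaré inequality. It is due to Cordero-Erausquin (2019, Theorem 4) on the whole space, and is Lemma 2.3 of Akbas and Sra (2026) for convex domains.

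Let $M(x)$ be a smooth, integrable, positive definite matrix function on an open convex set. Suppose that for some $\lambda>0$ and all vectors $z_j$,

$$-\sum_{j,k}z_k^{\mathrm T}M\,\partial_k(M^{-1}\partial_jM)z_j\geq\lambda\sum_kz_k^{\mathrm T}Mz_k. \tag{6.1}$$

Then every $C^1$ vector function $F$ with $\int F^{\mathrm T}MF<\infty$ satisfies

$$\int F^{\mathrm T}MF-\Big(\int MF\Big)^{\mathrm T}\Big(\int M\Big)^{-1}\int MF\leq\frac1\lambda\int\sum_k(\partial_kF)^{\mathrm T}M\,\partial_kF. \tag{6.2}$$

Write $A=\sum x_kA_k$ in an orthonormal basis of $\mathcal M$, and put $D=D(\mathcal M)$. On $\{\|A\|<1\}$ let
$$\pi\propto\mathrm e^{-V}=\det(I-A^2)^4\,\mathrm e^{-\lambda|x|^2/2}.$$
Extended by zero, $\pi$ is even and $C^2$. Put $Y=I-A$, $R=Y^{-1}$ and $B_j=R^{1/2}A_jR^{1/2}$.

We check (6.1) for $M=\pi\,R\otimes R$. With $y_j=(R\otimes R)^{1/2}z_j$, its left side is
$$\pi\sum_{j,k}y_k^{\mathrm T}\{\partial_{jk}V-B_jB_k\otimes I-I\otimes B_jB_k\}y_j.$$
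The Hessian of $V$ dominates the matrix $[\lambda\delta_{jk}+4\operatorname{tr}B_jB_k]$. For vectors $u_j\in\mathbb R^p$, put $T_{abc}=\sum_j(B_j)_{ab}(u_j)_c$. By Cauchy–Schwarz,
$$\sum_{j,k}u_k^{\mathrm T}B_jB_ku_j=\sum T_{abc}T_{bca}\leq\sum T_{abc}^2=\sum_{j,k}\operatorname{tr}(B_jB_k)\,u_k^{\mathrm T}u_j.$$
Applying this in each tensor factor proves (6.1).

Let $G=\mathrm E(R\otimes R)$, and use (6.2) with $F=(Y\otimes Y)z$ for constant $z$. Since $Y\leq2I$ and $\|\mathrm ER\|^2\leq\|G\|$,
$$\mathrm E(Y\otimes Y)-G^{-1}\leq\frac2\lambda\mathrm E\sum_k(A_kRA_k\otimes Y+Y\otimes A_kRA_k)\leq\frac{8D}\lambda\|G\|^{1/2}I.$$
The scalar case of (6.2) gives $\operatorname{cov}(x)\leq I/\lambda$, so $\|\mathrm EA^2\|\leq D/\lambda$ by (2.2). As $\mathrm EA=0$ and $2A\otimes A\geq-A^2\otimes I-I\otimes A^2$, we get $\mathrm E(Y\otimes Y)\geq(1-D/\lambda)I$. Thus, for $\lambda\geq24D$,
$$\|G\|^{-1}\geq1-(1+8\|G\|^{1/2})/24.$$

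This excludes $\|G\|=4$. But $\|G\|$ is continuous in $\lambda$ and tends to 1 as $\lambda\to\infty$. So $\|G\|<4$ at $\lambda=24D$. For this $\lambda$, integration by parts and evenness give
$$\mathrm E(\partial_BV)^2=\mathrm E\,\partial_B^2V=\lambda\|B\|_F^2+8\,\mathrm E\operatorname{tr}(RBRB)\leq(24D+32)\|B\|_F^2.\qquad\Box$$

**Lemma 5.** *For $\mathcal L$ as in Section 2, there is a unit vector $v$ with $\sum_k|PA_kv|^2\geq D/10$.*

**Proof.** Let $a^*$ be the maximum of the sum over $v$. Take a basis consisting of $I/\sqrt p$ and traceless matrices $A_k$. Let $D_0$ be the largest eigenvalue of the sum of squares of the traceless ones. That sum has trace at least 1, so $D=D_0+1/p\leq2D_0$.

Choose coordinates in which $e_1$ is a corresponding eigenvector. Taking $v=(e_1+e_j)/\sqrt2$ shows that $\sum_k(A_{k,11}-A_{k,jj})^2\leq4a^*$. Averaging over $j=1,\ldots,p$ gives $\sum_kA_{k,11}^2\leq4a^*$, because the traces vanish. Taking $v=e_1$ gives $D_0-\sum_kA_{k,11}^2\leq a^*$. Hence $D_0\leq5a^*$. □

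**Lemma 6.** *For measurable $\delta:\mathbb R\to\{0,1\}$ and $\tau>0$, put $\hat g=-\tau+\int_{-\tau}^\tau(1-\delta(y))\,\mathrm dy$. If $|g|\leq\tau$, then*
$$\int_{-\tau}^\tau|y-g|\,\mathbf 1\{\delta(y)\neq\mathbf 1(y>g)\}\,\mathrm dy\geq\tfrac12(\hat g-g)^2.$$

**Proof.** Within $[-\tau,\tau]$, let the set of disagreement have measure $l_+$ to the right of $g$ and $l_-$ to the left. Then $\hat g-g=l_+-l_-$, and the integral is at least $(l_+^2+l_-^2)/2$. □

**Proof of Lemma 4.** We may assume $a>0$. Split the new observation into $Y=v^{\mathrm T}X$ and $Z=PX$. In both classes $Z\sim N(0,\Sigma_Z)$, where $\Sigma_Z=P\Sigma P$ acts on $v^\perp$. Put
$$u=\Sigma_Z^{-1}P\Sigma v,\qquad g=u^{\mathrm T}Z,\qquad s^2=(v^{\mathrm T}\Omega v)^{-1}=(v-u)^{\mathrm T}\Sigma(v-u).$$
Then $|u|\leq2\varepsilon$ and $|s^2-1|\leq\varepsilon$.

Given $Z$, the variable $x=(Y-g)/s$ is $N(\pm t'/2,1)$. Here $t'=t/s$ in the first form of the lemma and $t'=t$ in the second. Half the absolute difference of these two densities is $\varphi(t'/2)\mathrm e^{-x^2/2}|\sinh(t'x/2)|$.

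For fixed $Z$ and training data, define $\hat g$ by Lemma 6 with $\tau=\sqrt\varepsilon$. Since $t\kappa'(t)$ is bounded, we obtain

$$\int e(\delta,\theta)\,\mathrm d\pi\geq(\kappa(t)-C\varepsilon)_+\,\mathcal R,\qquad\mathcal R=\mathrm E[(\hat g-g)^2;\ g^2\leq\varepsilon]. \tag{6.3}$$

To bound $\mathcal R$ we integrate by parts in a direction that depends on $Z$. Define $T:\mathcal M\to v^\perp$ by $TB=PBv$. Its squared Hilbert–Schmidt norm is $a\leq D'$. Let $\partial$ denote differentiation in $\Sigma$ in the direction $T^*Z$, with $Z$ and the training data held fixed.

Let $\ell$ be the joint density of $\Sigma$, the training data and $Z$, and put $\chi(g)=(1-g^2/\varepsilon)_+^2$. The integral of $\partial\{(\hat g-g)\chi(g)\ell\}$ over $\Sigma$ vanishes, and $\partial\hat g=0$. Hence

$$\mathrm E[\chi(g)\,\partial g]=\mathrm E\big[(\hat g-g)\{\chi'(g)\,\partial g+\chi(g)\,\partial\log\ell\}\big]. \tag{6.4}$$

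Consider the left side. The derivative of $u$ in the direction $B$ is $T_\Sigma B=\Sigma_Z^{-1}PB(v-u)$, so $\partial g=\langle T_\Sigma^*Z,T^*Z\rangle$. The map $T_\Sigma$ has squared Hilbert–Schmidt norm at most $CD'$. Therefore $\mathrm E(\partial g)^2\leq CD'a$, and
$$\mathrm E(\partial g\mid\Sigma)=\sum_k\{PA_k(v-u)\}^{\mathrm T}PA_kv\geq a-2\varepsilon D'.$$
Also $\mathrm E(1-\chi(g))^2\leq4\varepsilon^{-2}\mathrm Eg^4\leq C\varepsilon^2$. So the left side of (6.4) is at least $a-C\varepsilon D'$.

On the right side, $\mathrm E(\chi'(g)\partial g)^2\leq CD'a/\varepsilon$. The score $\partial\log\ell$ is the sum of three parts.

(i) *The prior.* Conditioning on $\Sigma$ shows that this part has second moment at most $(1+\varepsilon)\Lambda a$.

(ii) *The training data.* With fixed means, their information in the direction $B$ is $n\operatorname{tr}(\Omega B\Omega B)\leq n\|B\|_F^2/(1-\varepsilon)^2$. Given $\Sigma$ they are independent of $Z$, and $\mathrm E\|T^*Z\|_F^2\leq(1+\varepsilon)a$. So this part has second moment at most $(1+C\varepsilon)na$.

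In the second form of the lemma, the means add information $\frac12nt^2(\partial_Bs/s)^2$. Since $\partial_Bs^2=(v-u)^{\mathrm T}B(v-u)$, this is at most $nt^2\|B\|_F^2$. It accounts for the factor $1+t^2$.

(iii) *The vector $Z$.* Let $\{e_j\}$ be an orthonormal basis of $v^\perp$, and let $z=\Sigma_Z^{-1/2}Z$. This part equals
$$\tfrac12\sum_jz_j(z^{\mathrm T}G_jz-\operatorname{tr}G_j),\qquad G_j=\Sigma_Z^{-1/2}P\,(T^*\Sigma_Z^{1/2}e_j)\,P\Sigma_Z^{-1/2}.$$
Its Hermite component of degree three has variance at most $C\sum_j\|G_j\|_F^2\leq Ca$. The remaining component is linear in $z$, with coefficient vector
$$\sum_jG_je_j=\Sigma_Z^{-1/2}P\sum_kA_kPA_kv.$$
By Cauchy–Schwarz, this vector has squared length at most $CD'a$. So this part has second moment at most $C(1+D')a$.

Both $\chi$ and $\chi'$ vanish when $g^2>\varepsilon$. The Cauchy–Schwarz and Minkowski inequalities applied to (6.4) now give
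$$a-C\varepsilon D'\leq\sqrt{\mathcal Ra}\,\Big\{(1+C\varepsilon)\sqrt n+C\sqrt{\Lambda+(1+D')/\varepsilon}\Big\}.$$
Combine this with (6.3), using $(a-x)_+^2/a\geq(a-2x)_+$. □

**Lemma 7.** *In Example 2, let $m\geq17$ and let $v$ be the coordinate vector of a corner. There is a space $\mathcal M\subset\mathcal L$ for which, in the notation of Lemma 4,*
$$C^{-1}(\log m)^d\leq a\leq D(\mathcal M)\leq C(\log m)^d.$$
*For each $0<\varepsilon\leq1/2$ there is a $C^1$ density on $I+\mathcal M$, with information at most $C(\log m)^d/\varepsilon^2$, that is concentrated on matrices $\Sigma_f$ with $|f-1|\leq\varepsilon$. Here $C$ depends only on $d$.*

**Proof.** By reflection, we may assume that the corner is $\mathbf 1=(1,\ldots,1)$. Let $J$ be the largest integer with $2\cdot8^J\leq m-1$. For $\mathbf j\in\{1,\ldots,J\}^d$, let $I_{\mathbf j}$ be the block of integer vectors $k$ with $8^{j_i}\leq k_i<2\cdot8^{j_i}$ for all $i$. Put $h(k)=(m-1)\mathbf 1-k$. Let $\mathcal M$ consist of the matrices
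$$B(x)=\sum_kx_k(M_{h(k)}+M_{-h(k)}),$$
where the real numbers $x_k$ vanish outside the blocks.

On $I_{\mathbf j}$ we have $|I_{\mathbf j}|\leq N(h(k))\leq2^d|I_{\mathbf j}|$. So $a=\sum_k1/\{2N(h(k))\}\geq2^{-d-1}J^d$, while $D(\mathcal M)\leq H_m^d$ by (3.1).

Next we construct the prior. Let $g_{\mathbf j}(\nu)=\sum_{k\in I_{\mathbf j}}x_k\mathrm e^{\mathrm ik\cdot\nu}$. Take a grid with $13d\cdot8^{j_i}$ equally spaced points in direction $i$. By Bernstein's inequality, $\|g_{\mathbf j}\|_\infty$ is at most twice the maximum of $|g_{\mathbf j}|$ on the grid.

Place the real and imaginary parts of the grid values on the diagonal of a matrix. Its squared Frobenius norm is $(13d)^d|I_{\mathbf j}|\sum_{I_{\mathbf j}}x_k^2$. Every space of diagonal matrices has $D\leq1$. So Lemma 3 provides a density for the coefficients in this block under which $\|g_{\mathbf j}\|_\infty\leq3$, with Fisher information matrix at most $C|I_{\mathbf j}|$ times the identity.

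Draw the blocks independently, and multiply all coefficients by $\gamma=\varepsilon/(C_0J^{d/2})$. Since $\|B(x)\|_F^2\geq2\sum_{\mathbf j}|I_{\mathbf j}|\sum_{I_{\mathbf j}}x_k^2$, the law of $I+B(x)$ has information at most $C\gamma^{-2}$.

It remains to find $f$. We use the multiplier theorem of Stein (1966): if $|w_k|\leq1$ and $(k+1)|w_{k+1}-w_k|\leq1$ for $k\geq0$, then multiplication of Fourier coefficients by $w_k$ is bounded on the Hardy space $H^1$ of the circle, with an absolute bound.

Let $W_j$ be the trapezoidal multiplier that equals 1 on $[8^j,2\cdot8^j]$ and vanishes outside $(8^j/2,4\cdot8^j)$. Put $W_{\mathbf j}=W_{j_1}\otimes\cdots\otimes W_{j_d}$. Apply Stein's theorem to $\sum_j\pm W_j$ in each variable in turn, and average over the signs using Khintchine's inequality. For every trigonometric polynomial $F$ with frequencies in $\{k\geq0\}$, and normalized Lebesgue measure, this gives
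$$\int\Big(\sum_{\mathbf j}|W_{\mathbf j}F|^2\Big)^{1/2}\leq C\int|F|.$$
Consequently, if $C_0$ is large enough,
$$\Big|\sum_kx_k\hat F(k)\Big|=\Big|\sum_{\mathbf j}\int(W_{\mathbf j}F)\,\bar g_{\mathbf j}\Big|\leq3\gamma J^{d/2}C\int|F|\leq\frac\varepsilon2\int|F|.$$

By the Hahn–Banach theorem there is a function $g$ with $\|g\|_\infty\leq\varepsilon/2$ and $\hat g(k)=x_k$ for all $k\geq0$. Averaging $g(\nu)$ with $\overline{g(-\nu)}$ makes all its Fourier coefficients real. Put
$$f(\nu)=1+2\operatorname{Re}\{\mathrm e^{-\mathrm i(m-1)\mathbf 1\cdot\nu}g(\nu)\}.$$
Then $f$ is even and $|f-1|\leq\varepsilon$. At each lag $h$ that occurs in the cube, its autocovariance is $\mathbf 1\{h=0\}+x_{(m-1)\mathbf 1-h}+x_{(m-1)\mathbf 1+h}$. Hence $\Sigma_f=I+B(x)$. □
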